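# How Many Movemes Can Be Segmented at Any Switching Speed? Sharp Error Exponents in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the segmentation of a $p$-dimensional motion produced by switching among $K$ known second order linear systems with step input (movemes), under a disturbance bounded by $\varepsilon$. The trajectory is observed exactly, the number of segments is unrestricted, and the error is the total time that receives a wrong label. For a generic alphabet of movemes, the optimal error tends to zero with $\varepsilon$ on all bounded sets of initial states if and only if $K\le p+1$. In this range it is $O(\varepsilon^{2^{-k}})$ with $k=\lfloor p/(p+2-K)\rfloor$, and we construct an open set of stable alphabets on which no algorithm achieves a better order. The lower bounds allow segments as short as a constant times $\varepsilon$. All results hold both for coupled models and for models that treat each axis separately.

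**Keywords:** movemes, segmentation, switched systems, lower bounds, bounded disturbances

## 1. INTRODUCTION

A machine that reads human motion as a sequence of elementary actions needs an alphabet of such actions and a way to tell which one is under way. A richer alphabet describes more motions, but it also offers more ways to explain the same data. This paper determines how the size of the alphabet limits the accuracy of segmentation.

In (Del Vecchio et al., 2002) the elementary actions, called movemes, are second order linear systems driven by a step. That paper considers two movemes and one switch, with a disturbance of size $d$ and a parameter error of size $\delta$. Its Theorem 10 bounds the error in the switching time by $O(\sqrt{d+\delta})$. Its conclusions propose three extensions: more movemes, more segments, and motion in three dimensions. Longer sequences, with a robustness analysis of specific algorithms, are treated in (Del Vecchio et al., 2003).

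Noise-free recovery of the active mode is studied in (Vidal et al., 2003), (Babaali and Pappas, 2005) and (Vu and Liberzon, 2008). Conditions for distinguishing modes under bounded disturbances are given in (Gómez-Gutiérrez et al., 2017). Minimax rates for separated change points of piecewise polynomials are given in (Yu et al., 2022). We know of no earlier sharp rate for switched linear systems that is uniform in the number of switches.

We ask how far the square root law survives when all three extensions are made together. Let there be $K$ known movemes in dimension $p$, with exact observations and any number of segments. For generic alphabets with $2\le K\le p+1$, we show that a perturbation of size $\varepsilon$ causes a mislabelled time of order at most

$$\varepsilon^{2^{-k^*}},\qquad k^*=\left\lfloor\frac{p}{p+2-K}\right\rfloor. \tag{1}$$

On an open set of stable alphabets no algorithm improves this order. For generic alphabets with $K\ge p+2$, and a large enough set of initial states, the error does not tend to zero at all. The first exponents are as follows, where 0 means no convergence.

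| | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=6$ |
|---|---|---|---|---|---|
| $p=1$ | 1/2 | 0 | 0 | 0 | 0 |
| $p=2$ | 1/2 | 1/4 | 0 | 0 | 0 |
| $p=3$ | 1/2 | 1/2 | 1/8 | 0 | 0 |
| $p=4$ | 1/2 | 1/2 | 1/4 | 1/16 | 0 |

The largest generic alphabet that can be segmented thus has the worst-case exponent $2^{-p}$. The loss comes from rapid switching, as a bounded number of segments always gives a generic error $O(\sqrt\varepsilon)$. Two movemes are confused only near the set of states where they predict the same acceleration. The other movemes can return the state to that set again and again, through corrections on nested time scales.

Several ideas have precedents. The threshold on $K$ resembles the role of having more outputs than inputs in generic observability (Gauthier and Kupka, 1996). Exponents that deteriorate geometrically under iteration occur in Norris's lemma (Norris, 1986) and in error bounds for matrix inequalities (Sturm, 2000). The determinant argument in Lemma 3 is adapted from the theory of generic projections and multisecant lines (Mather, 1973; Ran, 1991). Lemma 7 uses the standard approximation of mixtures by switching; see (Sager et al., 2012).

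## 2. ALPHABETS OF MOVEMES

This section fixes the model and the coordinates used in all proofs. A moveme is a system

$$\ddot y=\Theta\varphi=-A\dot y-By+\eta,\qquad y\in\mathbb R^p,$$

where $\Theta=(A,B,\eta)$ and $\varphi=(-\dot y,-y,1)$. It is *stable* if all roots of $\det(s^2I+sA+B)$ have negative real part.

The model class $\mathcal M$ is either the *coupled* class, in which $A$ and $B$ are arbitrary, or the *diagonal* class, in which they are diagonal. The second is the class of (Del Vecchio et al., 2002). Every statement below holds for either choice.

An *alphabet* is a point $(\Theta_1,\dots,\Theta_K)\in\mathcal M^K$, with $K\ge2$. A property is *generic* if it holds outside a proper algebraic subset of $\mathcal M^K$. Fix $T>0$ and $R>0$.

**Definition 1.** Let $\sigma:[0,T]\to\{1,\dots,K\}$ be piecewise constant with finitely many segments, and let $y$ have a Lipschitz derivative. The pair $(y,\sigma)$ is *$\varepsilon$-admissible* if $|(y(0),\dot y(0))|\le R$ and, almost everywhere,

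$$\ddot y(t)=\Theta_{\sigma(t)}\varphi(t)+d(t),\qquad |d(t)|\le\varepsilon. \tag{2}$$

An algorithm is any map from $y$ to a measurable labelling $\hat\sigma$. The *segmentation error* is

$$\mathcal E(\varepsilon)=\inf_{\text{algorithms}}\ \sup_{(y,\sigma)\ \varepsilon\text{-admissible}}\ \operatorname{meas}\{t:\hat\sigma(t)\ne\sigma(t)\}.$$

If both labellings make one switch from moveme 1 to moveme 2, the mislabelled time is the error in the switching time. We take $\varepsilon\le1$. The letters $c,C$ denote positive constants that may depend on the alphabet, $R$ and $T$, but not on $\varepsilon$ or the motion.

By Gronwall's inequality, $\varphi$ is uniformly bounded on $[0,T]$. This remains true when the parameters are perturbed by at most $\delta\le1$. A disturbance of size $d$ together with such a parameter error is therefore covered by (2) with $\varepsilon=d+C\delta$.

Consider the pair of movemes $(1,2)$. Other pairs are handled by renumbering. Assume that $A_2-A_1$ is invertible, which is generic. Then

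$$(\Theta_1-\Theta_2)\varphi=(A_2-A_1)z,\qquad z=\dot y-X(y),\qquad X(y)=Ly+l, \tag{3}$$

with $L=-(A_2-A_1)^{-1}(B_2-B_1)$ and $l=(A_2-A_1)^{-1}(\eta_2-\eta_1)$. The two movemes agree exactly when $z=0$. Equation (2) becomes

$$\dot y=X(y)+z,\qquad \dot z=n_\sigma(y)+M_\sigma z+d, \tag{4}$$

where

$$M_i=-A_i-L,\qquad n_i(y)=M_iX(y)-B_iy+\eta_i,\qquad n_1=n_2.$$

Conversely, any choice of $L$, $l$, affine maps $n_2,\dots,n_K$, and matrices $M_1,\dots,M_K$ with $M_1-M_2$ invertible determines a unique alphabet. In the diagonal class the only further restriction is that $L$, $M_i$ and $Dn_i$ be diagonal. We call these data the *pair coordinates*. The change of coordinates is rational in both directions.

For a function $f(y)$, write $\mathcal Lf=Df\,X$. When $K\le p+1$, put

$$\nu=p+2-K,$$

and let $g(y)$ be the vector of maximal minors of the $p\times(K-1)$ matrix $N(y)=[\,n_2(y)\ \cdots\ n_K(y)\,]$.

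**Definition 2.** The pair has *contact order at most $k$* if $g,\mathcal Lg,\dots,\mathcal L^kg$ have no common zero in $\mathbb R^p$.

A mixture of movemes can hold $z$ at zero only where $g=0$. The contact order measures how closely a motion with $z=0$ can follow that set.

## 3. SEGMENTATION PROBLEM

We first find the contact order of a generic pair, which is a property of the unperturbed systems. We then turn it into an error bound.

### 3.1 Nominal case

We use the following standard facts about semialgebraic sets (Bochnak et al., 1998).

- Projections of semialgebraic sets are semialgebraic.
- A semialgebraic set with empty interior lies in a proper algebraic subset.
- A semialgebraic family of nonempty sets, indexed by an open set, has a semialgebraic selection that is $C^1$ on a dense open subset.
- The finite fibres of a semialgebraic map have bounded cardinality.

**Lemma 3.** *Let $2\le K\le p+1$. In a generic alphabet every pair has contact order at most $k^*=\lfloor p/\nu\rfloor$.*

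*Proof.* Write $k=k^*$. Since $(k+1)\nu>p$, we may fix $\gamma$ with

$$p/(k+1)<\gamma<\nu.$$

The set $\mathcal B$ of pair coordinates for which the contact order is not at most $k$ is semialgebraic. It suffices to show that $\mathcal B$ has empty interior.

Suppose otherwise. Choose an interior point at which $L$ is invertible and has distinct eigenvalues. After a translation of $y$, we have $l=0$. The matrix $L$ has finitely many invariant subspaces.

The norm of the vector of maximal minors of a $p\times(K-1)$ matrix is the product, over its columns, of the distance from each column to the span of the preceding ones. Each such span has codimension at least $\nu>\gamma$. Integrating one column at a time, starting with the last, shows that the $(-\gamma)$-th power of this norm is locally integrable in the matrix entries. The constant matrix $N(0)$ is a free parameter in both model classes. By Fubini's theorem we may therefore change it slightly so that

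$$g(0)\ne0,\quad\text{and } |g|^{-\gamma}\text{ is locally integrable on every nonzero $L$-invariant subspace}. \tag{5}$$

Keep $N$ fixed from now on. Let $\mathcal Z$ be the commutative algebra of real polynomials in $L$. Replacing $L$ by a nearby $Z\in\mathcal Z$ keeps us in the model class and in $\mathcal B$. Hence there is a point $\xi(Z)$ at which the first $k+1$ Taylor coefficients of $t\mapsto g(e^{tZ}\xi(Z))$ vanish. By (5), $\xi(Z)\ne0$.

On some nonempty open subset of $\mathcal Z$, we can take $\xi$ to be semialgebraic and $C^1$, with the invariant subspace $W=\mathcal Z\xi(Z)$ constant. Let $s=\dim W$, so $1\le s\le p$. Fix $Z_0$ in this open set. Choose an $s$-dimensional subspace $\mathcal Z'\subset\mathcal Z$ that is mapped isomorphically onto $W$ by $Y\mapsto Y\xi(Z_0)$.

On a small closed ball $Q$ about $Z_0$ in $Z_0+\mathcal Z'$, define

$$\Phi_t(Z)=e^{tZ}\xi(Z)\in W.$$

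Commutativity gives $D\Phi_t(Z)Y=e^{tZ}\big(D\xi(Z)Y+tY\xi(Z)\big)$. In fixed bases, it follows that

$$\det D\Phi_t(Z)=\det(e^{tZ}|_W)\sum_{j=0}^s\pi_j(Z)t^j,$$

where the $\pi_j$ are continuous and $\pi_s(Z_0)\ne0$. Take the first $\pi_j$ that is not identically zero on $Q$, and replace $Q$ by a smaller closed ball on which it has no zero. For small $t>0$ we then have, uniformly on $Q$,

$$|\det D\Phi_t|\ge ct^p,\qquad |g\circ\Phi_t|\le Ct^{k+1}. \tag{6}$$

Replace $e^{tZ}$ in the definition of $\Phi_t$ by its Taylor polynomial of degree $p$. This changes $\Phi_t$ and its derivative by $O(t^{p+1})$. Since $k\le p$, the bounds (6) persist.

The new map still takes values in a bounded part of $W$, and it is semialgebraic in $(t,Z)$. Its fibres in $Q$ are finite by (6) and compactness, so their cardinality is bounded independently of $t$. Changing variables, we obtain for a fixed ball $W_0\subset W$

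$$\int_{W_0}|g|^{-\gamma}\ \ge\ c\int_Q|g\circ\Phi_t|^{-\gamma}\,|\det D\Phi_t|\ \ge\ c\,t^{\,p-(k+1)\gamma}.$$

The right side tends to infinity as $t\to0$, contradicting (5). ∎

**Lemma 4.** *Let $S=\{2,\dots,\min(K,p+2)\}$. For a generic alphabet there is a point $y_*$ at which the vectors $n_i(y_*)$, $i\in S$, are affinely independent and sum to zero.*

*Proof.* We require that $\sum_{i\in S}Dn_i$ be invertible, and that affine independence hold at the unique zero of $\sum_{i\in S}n_i$. Both requirements say that a rational function of the pair coordinates does not vanish. They are met by $n_i(y)=y+e_i$, where the $e_i$ are affinely independent with zero sum. This choice is allowed in both classes. ∎

### 3.2 Perturbed case

The next lemma costs one square root each time it is applied.

**Lemma 5.** *Let $\Lambda\ge1$, and let $a,b:[0,T]\to[0,\infty)$ be $\Lambda$-Lipschitz with $b\le\Lambda$. Let $f$ be a Lipschitz vector function with $|f|\le a$. Suppose that for each $t_0$ with $b(t_0)>0$ there is a unit vector $e$ such that*

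$$e\cdot\dot f(t)\ge b(t_0)-\Lambda\big(a(t)+|t-t_0|+\varepsilon\big)\quad\text{for almost every }t. \tag{7}$$

*Then the following hold.*

*(i) If $a+b\ge r_0>0$, then $\operatorname{meas}\{a\le r\}\le Cr$ for all $r\ge\varepsilon$.*

*(ii) If $0<\gamma\le1$ and $\operatorname{meas}\{a+b\le r\}\le C_0r^\gamma$ for all $r\ge\varepsilon$, then $\operatorname{meas}\{a\le r\}\le Cr^{\gamma/2}$ for all $r\ge\varepsilon$.*

*The constant $C$ depends only on $\Lambda$, $T$, and on $r_0$ or $C_0$.*

*Proof.* It suffices to treat small $r>0$. Put $m(s)=\operatorname{meas}\{a+b\le s\}$. We claim that, for $\varepsilon\le r\le s/(8\Lambda)$ and $s\le\Lambda$,

$$\operatorname{meas}\{a\le r,\ s\le b\le2s\}\le C\,\frac r{s^2}\,m(3s). \tag{8}$$

Divide $[0,T]$ into equal intervals of length $\ell$, with $cs\le\ell\le s/(8\Lambda^2)$. Suppose that one of them, $I$, contains a point $t_0$ of the set in (8). By (7), on $I$ we have

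$$e\cdot\dot f\ge s-2\Lambda r-2\Lambda^2\ell\ge s/2.$$

Thus $|f|\le r$ on a part of $I$ of measure at most $4r/s$. Also $a+b\le r+2s+2\Lambda\ell\le3s$ throughout $I$, so there are at most $m(3s)/\ell$ such intervals. This proves (8).

In case (i), $a\le r$ forces $b\ge r_0/2$. We sum (8) over the finitely many values $s=2^jr_0/2\le\Lambda$, $j\geq0$, using $m\le T$.

In case (ii), we sum (8) over $s=2^j\sqrt r\le\Lambda$ and obtain

$$\operatorname{meas}\{a\le r\}\le m(2\sqrt r)+Cr\sum_{j\ge0}(2^j\sqrt r)^{\gamma-2}\le Cr^{\gamma/2}.\qquad∎$$

**Lemma 6.** *If $K\le p+1$ and the pair $(1,2)$ has contact order at most $k$, then every $\varepsilon$-admissible motion satisfies*

$$\operatorname{meas}\{t:|(\Theta_1-\Theta_2)\varphi(t)|\le2\varepsilon\}\le C\varepsilon^{2^{-k}}.$$

*Proof.* Along the motion, define

$$a_0=|z|,\qquad b_0=\operatorname{dist}\big(0,\operatorname{conv}\{n_2(y),\dots,n_K(y)\}\big),$$

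and, for $j\ge1$,

$$a_j=|z|+\sum_{i=0}^{j-1}|\mathcal L^ig(y)|,\qquad b_j=|\mathcal L^jg(y)|.$$

For $j\le k+1$ these functions are bounded and Lipschitz, uniformly over admissible motions.

The pair $(a_0,b_0)$ satisfies (7) with $f=z$. Indeed, let $e$ point towards the point of the convex hull nearest to the origin at time $t_0$. Then $e\cdot n_i(y(t_0))\ge b_0(t_0)$ for every $i$, and (7) follows from (4).

For $j\ge1$, the pair $(a_j,b_j)$ satisfies (7) with $f=\mathcal L^{j-1}g(y)$, because $\dot f=\mathcal L^jg(y)+O(|z|)$. Here $e$ is the direction of $\mathcal L^jg(y(t_0))$.

We have $a_{j+1}=a_j+b_j$ for $j\ge1$. We also have $a_1\le C(a_0+b_0)$. To see this, take convex weights $\lambda$ with $|N\lambda|=b_0$, and an index $i$ with $\lambda_i\ge1/(K-1)$. Replacing the column $n_i$ by $N\lambda$ multiplies every maximal minor by $\lambda_i$, so $|g|\le Cb_0$.

By Definition 2 and compactness, $a_{k+1}$ is bounded below by a positive constant. Lemma 5(i) gives $\operatorname{meas}\{a_k\le r\}\le Cr$. Applying Lemma 5(ii) $k$ times gives

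$$\operatorname{meas}\{a_0\le r\}\le Cr^{2^{-k}}\qquad(r\ge\varepsilon).$$

The result follows from (3). ∎

## 4. CONSTRUCTION OF AMBIGUOUS MOTIONS

We now build a single motion with two admissible labellings. Movemes $2,\dots,K$ generate the motion and keep $z$ small as often as possible. Whenever $z$ is small, moveme 2 can be renamed as moveme 1.

### 4.1 From mixtures to switching

Let $2\in S\subset\{2,\dots,K\}$. A *mixed motion* is a solution of

$$\dot y=X(y)+z,\qquad \dot z=\sum_{i\in S}\lambda_i(t)\big(n_i(y)+M_iz\big), \tag{9}$$

with measurable nonnegative weights that sum to one. A *cell* of mesh $h$ is an interval $[jh,(j+1)h]$, with $j$ an integer.

**Lemma 7.** *Consider a mixed motion on $[0,t_1]$, where $t_1\le T$ is a multiple of $h$, with $|(y(0),\dot y(0))|\le R$. Suppose that $\lambda_i\ge\lambda_0>0$ for $i\in S$, and that $|z|\le C_0h$ on a union $E$ of cells. Then*

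$$\mathcal E(Ch)\ge\tfrac12\lambda_0\operatorname{meas}E,$$

*where $C$ depends only on the alphabet, $R$, $T$ and $C_0$. The bound remains true if all segments are required to have length at least $\lambda_0h$.*

*Proof.* In each cell $I$, run the movemes $i\in S$ one after another, for the times $\int_I\lambda_i$. Keep the last label from $t_1$ until $T$. Call this labelling $\sigma$.

Let $x=(y,z)$ be the mixed motion, and let $\tilde x$ be the undisturbed motion with labelling $\sigma$ and the same initial state. Write $V_i$ for the affine vector field of moveme $i$, and put $q_i(t)=\int_0^t(\mathbf 1_{\sigma=i}-\lambda_i)$. On $[0,t_1]$ we have $|q_i|\le h$ and

$$\tilde x(t)-x(t)=\int_0^t\big(V_\sigma(\tilde x)-V_\sigma(x)\big)+\sum_{i\in S}\int_0^tV_i(x)\,\dot q_i.$$

The last sum is $O(h)$, by integration by parts. Gronwall's inequality gives $|\tilde x-x|\le Ch$, so $|\tilde z|\le Ch$ on $E$.

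Let $\sigma'$ be obtained from $\sigma$ by changing label 2 to label 1 on $E$. By (3), the same motion $\tilde y$ is $Ch$-admissible with both labellings. They differ on a set of measure at least $\lambda_0\operatorname{meas}E$. For any output $\hat\sigma$, at least one of them differs from $\hat\sigma$ on half that measure. ∎

### 4.2 Nested corrections

Let $K\le p+1$ and $S=\{2,\dots,K\}$. Choose linear coordinates

$$z=(u,w)\in\mathbb R^{K-2}\times\mathbb R^\nu.$$

Suppose that the $u$-components of $n_2(y_*),\dots,n_K(y_*)$ are the vertices of a simplex containing $0$ in its interior. For $K=2$ this condition is empty.

For $(y,z)$ near $(y_*,0)$ and small $v$, there are then unique weights in (9) that give $\dot u=v$. They are smooth in the state, affine in $v$, and bounded below by some $\lambda_0>0$. We use $v$ as a control, so that

$$\dot y=X(y)+z,\qquad\dot u=v,\qquad\dot w=\alpha(y,z)+\beta(y,z)v, \tag{10}$$

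with smooth $\alpha$ and $\beta$. Define the $\mathbb R^\nu$-valued functions

$$f_0=w-\beta(y,0)u,\qquad f_1=\alpha(y,0),\qquad f_{j+1}=\mathcal Lf_j\quad(j\ge1).$$

Let $Ju$ be the vector $z$ with coordinates $(u,\beta(y_*,0)u)$, and put

$$\Gamma_0=D_z\alpha(y_*,0)J-(\mathcal L\beta)(y_*,0),\qquad\Gamma_j=Df_j(y_*)J\quad(j\ge1).$$

Differentiating along (10) gives, for each fixed $j\ge0$,

$$\dot f_j=f_{j+1}+\Gamma_ju+O\Big(|f_0|+|z|\big(|y-y_*|+|z|+|v|\big)\Big). \tag{11}$$

Note also that $|z|$ is comparable to $|u|+|f_0|$.

**Definition 8.** The point $y_*$ is a *steerable contact of order $k\ge1$* if the simplex condition holds,

$$f_1(y_*)=\dots=f_k(y_*)=0,$$

and the map $u\mapsto(\Gamma_0u,\dots,\Gamma_{k-2}u)$ is onto $\mathbb R^{(k-1)\nu}$. The last condition is empty for $k=1$.

**Lemma 9.** *If $y_*$ is a steerable contact of order $k$ and $|(y_*,X(y_*))|\le R$, then*

$$\mathcal E(\varepsilon)\ge c\,\varepsilon^{2^{-k}}$$

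*for small $\varepsilon$. This remains true if all segments must have length at least $c\varepsilon$.*

*Proof.* *Constants.* On $(\mathbb R^\nu)^j$, let $\|\cdot\|$ be the largest Euclidean norm of the $j$ components. For $1\le j\le k-1$, let $P_j$ be a right inverse of $\Gamma^{(j)}=(\Gamma_0,\dots,\Gamma_{j-1})$. Let $P\ge1$ bound the norms of these inverses.

By (11), there are $v_0>0$ and a neighbourhood $\mathcal U$ of $(y_*,0)$ such that, on $\mathcal U$ and for $|v|\le v_0$,

$$|\dot f_i-f_{i+1}-\Gamma_iu|\le C|f_0|+\frac{|u|}{4P},\qquad0\le i\le k-1. \tag{12}$$

In particular,

$$|\dot f_i|\le|f_{i+1}|+C|z|,\qquad0\le i\le k-1. \tag{13}$$

Put $\rho=v_0/(6P)$ and $\kappa=\rho/16$. Since $f_1,\dots,f_k$ vanish at $y_*$, we can shrink $\mathcal U$ so that

$$|\dot f_i|\le\kappa,\qquad0\le i\le k-1. \tag{14}$$

Let $h_k$ be a small power of $1/2$, and define the time scales $h_{j-1}=h_j^2$ for $j=k,\dots,1$. We consider only motions that start at $(y_*,0)$, use controls with $|v|\le v_0$, and last at most $h_k$. Their speeds are bounded, so they stay in $\mathcal U$ when $h_k$ is small.

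*Blocks.* For $0\le j\le k-1$, call a state *$j$-ready* if

$$u=0,\qquad f_0=\dots=f_{j-1}=0,\qquad|f_j|\le\kappa h_j.$$

We claim that a motion that is $j$-ready at a time not exceeding $h_k-h_j$ can be continued by a *$j$-block*. This is a piece of duration $h_j$ with two properties:

- it ends with $u=0$ and $f_0=\dots=f_{j-1}=0$;
- a fraction $2^{-j}$ of its duration consists of $0$-blocks.

Since $|z|\le Ch_j$ at the start and $\dot z$ is bounded, any such block satisfies

$$|z|\le Ch_j\quad\text{throughout}. \tag{15}$$

A $0$-block is obtained by setting $v=0$ for time $h_0$. Now let $1\le j\le k-1$, assume the claim for $j-1$, and write $h=h_j$ and $s=h/2$. By (14), whatever control is used, $|f_j|\le\frac32\kappa h$ during the first half of the block and $|f_j|\le2\kappa h$ during the second.

*First half.* We run $1/(2h)$ consecutive $(j-1)$-blocks, each of duration $h^2$. The initial state is $(j-1)$-ready, with $f_{j-1}=0$. While these blocks run, (13) and (15) give

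$$|\dot f_{j-1}|\le\tfrac32\kappa h+Ch^2\le2\kappa h.$$

Hence $|f_{j-1}|\le\kappa h^2=\kappa h_{j-1}$ during the first half. Each block therefore ends in a $(j-1)$-ready state, and the next one can be run.

*Second half.* Let $t_1$ be the midpoint and put $F=(f_0,\dots,f_{j-1})$. We have $u(t_1)=0$ and $\|F(t_1)\|\le\kappa h^2=4\kappa s^2$. For $\|\xi\|\le\rho$, prescribe

$$u(t_1+s\tau)=6s\,\tau(1-\tau)P_j\xi,\qquad0\le\tau\le1.$$

Then $|v|\le6P\rho=v_0$, the variable $u$ returns to zero, and

$$\int\Gamma^{(j)}u\,dt=s^2\xi,\qquad\int|u|\,dt\le P\rho s^2.$$

By (12) and the bound $|f_j|\le4\kappa s$,

$$\|\dot F-\Gamma^{(j)}u\|\le C\|F\|+4\kappa s+\frac{|u|}{4P}.$$

Gronwall's inequality gives $\|F\|\le Cs^2$ on this half. Integrating the last display then yields, for small $s$,

$$\|F(t_1+s)-s^2\xi\|\le8\kappa s^2+\tfrac14\rho s^2+Cs^3\le\rho s^2.$$

The continuous map $\xi\mapsto\xi-s^{-2}F(t_1+s)$ thus sends the ball $\|\xi\|\le\rho$ into itself. By Brouwer's theorem it has a fixed point, and for that $\xi$ we have $F(t_1+s)=0$. This proves the claim.

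*Conclusion.* At the initial state, $u$ and $f_0,\dots,f_k$ all vanish, and $|\dot f_k|\le C$ on $\mathcal U$. Fix a power of two $\zeta\le1/2$ with $C\zeta\le\kappa$. Then $|f_k|\le\kappa h_k$ on $[0,\zeta h_k]$.

Fill this interval with $\zeta/h_k$ consecutive $(k-1)$-blocks. As in the first half above, $|\dot f_{k-1}|\le2\kappa h_k$. Hence $|f_{k-1}|\le\kappa h_k^2=\kappa h_{k-1}$, and every block starts in a $(k-1)$-ready state.

All durations used are multiples of $h_0$, so the $0$-blocks are cells of mesh $h_0$. Their total length is $2^{1-k}\zeta h_k$, and $|z|\le Ch_0$ on them. Lemma 7 gives

$$\mathcal E(Ch_0)\ge ch_k=c\,h_0^{2^{-k}}.$$

Choose the largest permitted $h_k$ with $Ch_0\le\varepsilon$. Then $h_0$ is comparable to $\varepsilon$, and the result follows. ∎

## 5. A STABLE EXAMPLE

It remains to show that steerable contacts of the largest generic order occur on an open set of alphabets.

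Let $2\le K\le p+1$ and $k=k^*$, so that $k\nu\le p$. Put $\Omega=\operatorname{diag}(1,2,\dots,p)$. Let $H$ be the $\nu\times p$ matrix whose $a$-th row has ones in positions $(a-1)k+1,\dots,ak$ and zeros elsewhere. Vandermonde's determinant, applied to each group of $k$ columns, shows that

$$z\mapsto(Hz,H\Omega z,\dots,H\Omega^{k-1}z)\quad\text{is onto }\mathbb R^{k\nu}. \tag{16}$$

The space $\ker H$ has dimension $K-2$. Choose affinely independent vectors $e_2,\dots,e_K$ in it with zero sum, and consider the alphabet

$$\begin{aligned}\text{moveme }1:&\quad\ddot y=-3\Omega\dot y-3\Omega^2y+e_2,\\ \text{moveme }i\ge2:&\quad\ddot y=-2\Omega\dot y-2\Omega^2y+e_i.\end{aligned} \tag{17}$$

Every moveme is diagonal and stable. For three planar movemes, one can take $H=(1\ \ 1)$ and $e_2=-e_3=(1,-1)^T$.

**Lemma 10.** *Given $R>0$, every alphabet sufficiently close to (17) is stable and has a steerable contact $y_*$ of order $k^*$ with $|(y_*,X(y_*))|\le R$.*

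*Proof.* The pair coordinates of (17) are

$$X(y)=-\Omega y,\qquad n_i(y)=-\Omega^2y+e_i,\qquad M_i=-\Omega\quad(i\ge2).$$

Let $u$ be the orthogonal projection of $z$ onto $\ker H$, and let $w=Hz$. The simplex condition holds at $y_*=0$. Since $He_i=0$,

$$\dot w=-H\Omega^2y-H\Omega z.$$

Thus $\beta=0$, the map $J$ is the inclusion of $\ker H$, and

$$f_j(y)=(-1)^jH\Omega^{j+1}y\quad(j\ge1),\qquad\Gamma_j=\pm H\Omega^{j+1}|_{\ker H}\quad(j\ge0).$$

By (16), the map $(\Gamma_0,\dots,\Gamma_{k-2})$ is onto. By (16) and the invertibility of $\Omega$, the derivative of $(f_1,\dots,f_k)$ is also onto.

Keep the coordinates $(u,w)$ fixed and perturb the alphabet. The functions $f_j$ depend smoothly on it. By the implicit function theorem, $f_1,\dots,f_k$ still have a common zero $y_*$, which can be chosen to tend to $0$ with the perturbation. The simplex condition, the surjectivity condition and stability are all open. Finally, $(y_*,X(y_*))$ tends to zero with the perturbation. ∎

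The alphabet (17) is itself nongeneric. It serves as the centre of an open set, almost all of whose members also satisfy Lemma 3.

## 6. SEGMENTATION RESULTS

The upper bound is attained by the *nearest acceleration rule*

$$\hat\sigma(t)\in\arg\min_i|\ddot y(t)-\Theta_i\varphi(t)|, \tag{18}$$

with ties resolved by the smallest index. This rule uses neither $\varepsilon$ nor the number of segments.

**Theorem 11.** *Fix $p\ge1$, $K\ge2$, $T>0$, and either the coupled or the diagonal model class. When $K\le p+1$, let $k^*=\lfloor p/(p+2-K)\rfloor$.*

*(a) If $K\le p+1$, then for a generic alphabet and every $R$, rule (18) gives*

$$\mathcal E(\varepsilon)\le C\varepsilon^{2^{-k^*}}.$$

*(b) If $K\le p+1$, then for every $R$ there is a nonempty open set of stable alphabets on which, for small $\varepsilon$,*

$$c\,\varepsilon^{2^{-k^*}}\le\mathcal E(\varepsilon)\le C\varepsilon^{2^{-k^*}}.$$

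*(c) If $K\le p+1$, then for a generic alphabet and all sufficiently large $R$, we have $\mathcal E(\varepsilon)\ge c\sqrt\varepsilon$ for small $\varepsilon$.*

*(d) If $K\ge p+2$, then for a generic alphabet and all sufficiently large $R$, we have $\mathcal E(\varepsilon)\ge c$ for every $\varepsilon>0$.*

*For small $\varepsilon$, all the lower bounds remain true when segments must have length at least $c\varepsilon$.*

*Proof.* (a) Suppose that $\sigma(t)=i$ and $\hat\sigma(t)=j\ne i$. Both residuals in (18) are then at most $\varepsilon$, so $|(\Theta_i-\Theta_j)\varphi(t)|\le2\varepsilon$. Apply Lemmas 3 and 6 and sum over the pairs.

(b) Take the neighbourhood given by Lemma 10 and remove the exceptional algebraic set of (a). Then apply Lemma 9 and part (a).

(c) Take $y_*$ from Lemma 4. Let $u$ and $w$ be the orthogonal projections of $z$ onto the span of the vectors $n_i(y_*)$ and onto its complement. The simplex condition holds and $f_1(y_*)=0$. Thus $y_*$ is a steerable contact of order 1, and Lemma 9 applies once $R\ge|(y_*,X(y_*))|$.

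(d) Take $y_*$ from Lemma 4, with $S=\{2,\dots,p+2\}$, and let $R\ge|(y_*,X(y_*))|$. The origin is interior to the simplex with vertices $n_i(y_*)$. For $y$ near $y_*$ there are therefore smooth weights $\lambda_i(y)\ge\lambda_0>0$ with

$$\sum_{i\in S}\lambda_i(y)=1,\qquad\sum_{i\in S}\lambda_i(y)n_i(y)=0.$$

Hence the solution of $\dot y=X(y)$ from $y_*$, with $z\equiv0$, is a mixed motion on a fixed interval $[0,t_*]\subset[0,T]$. For small $h$, Lemma 7 gives $\mathcal E(Ch)\ge\lambda_0t_*/4$. Take $h=\varepsilon/C$ for small $\varepsilon$, and use the monotonicity of $\mathcal E$ for larger $\varepsilon$. ∎

Since $k^*=1$ exactly when $K\le(p+3)/2$, this is precisely the range in which the square root law holds for generic alphabets and every $R$. For comparison, we record what happens when the number of segments is bounded.

**Corollary 12.** *For a generic alphabet of any size, rule (18) mislabels a time at most $Cm\sqrt\varepsilon$ on every $\varepsilon$-admissible motion with at most $m$ segments. In particular, $\mathcal E(0)=0$.*

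*Proof.* Fix a segment with label $i$ and another label $j$. Shift the segment to start at time zero, and extend it to duration $T$ using moveme $i$. The result is admissible for the two-letter alphabet $(\Theta_i,\Theta_j)$, with a larger fixed $R$. For two letters $k^*=1$, so Lemmas 3 and 6 bound the time labelled $j$ in this segment by $C\sqrt\varepsilon$. Sum over $j$ and over the segments. ∎

Thus the alphabets in Theorem 11(d) can generically be segmented without error when $\varepsilon=0$, although their worst-case error stays bounded away from zero for every $\varepsilon>0$.

## 7. CONCLUSIONS

We have determined the worst generic exponent of the segmentation error for every dimension and alphabet size, when the number of segments is unrestricted. In the plane, two movemes obey the square root law, a third can lower the exponent to $1/4$, and a fourth generically prevents convergence on large sets of initial states. In space, the square root law extends to three movemes, four can lower the exponent to $1/8$, and five generically prevent convergence in the same sense.

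The lower bounds hold with known parameters and exact observations, so they also apply to algorithms with less information. The upper bound uses the exact acceleration. For $k^*\ge2$, sharpness is proved on an open set of alphabets, and we do not claim it for every generic alphabet. Two questions remain open: the sharp rate when the minimum segment length lies between the scales $\varepsilon$ and $1$, and the corresponding exponents for movemes of higher order.

## 8. REFERENCES

Babaali, M. and G. J. Pappas (2005). Observability of switched linear systems in continuous time. In: *Hybrid Systems: Computation and Control*, LNCS 3414, 103–117.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Del Vecchio, D., R. M. Murray and P. Perona (2002). Primitives for human motion: a dynamical approach. In: *Proc. 15th IFAC World Congress*.

Del Vecchio, D., R. M. Murray and P. Perona (2003). Decomposition of human motion into dynamics-based primitives with application to drawing tasks. *Automatica* **39**, 2085–2098.

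Gauthier, J.-P. and I. Kupka (1996). Observability for systems with more outputs than inputs and asymptotic observers. *Mathematische Zeitschrift* **223**, 47–78.

Gómez-Gutiérrez, D., C. R. Vázquez, S. Čelikovský, A. Ramírez-Treviño and B. Castillo-Toledo (2017). On the distinguishability and observer design for single-input single-output continuous-time switched affine systems under bounded disturbances with application to chaos-based modulation. *European Journal of Control* **34**, 49–58.

Mather, J. N. (1973). Generic projections. *Annals of Mathematics* **98**, 226–245.

Norris, J. (1986). Simplified Malliavin calculus. In: *Séminaire de Probabilités XX*, Lecture Notes in Mathematics 1204, 101–130.

Ran, Z. (1991). The (dimension+2)-secant lemma. *Inventiones Mathematicae* **106**, 65–71.

Sager, S., H. G. Bock and M. Diehl (2012). The integer approximation error in mixed-integer optimal control. *Mathematical Programming* **133**, 1–23.

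Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization* **10**, 1228–1248.

Vidal, R., A. Chiuso, S. Soatto and S. Sastry (2003). Observability of linear hybrid systems. In: *Hybrid Systems: Computation and Control*, LNCS 2623, 526–539.

Vu, L. and D. Liberzon (2008). Invertibility of switched linear systems. *Automatica* **44**, 949–958.

Yu, Y., S. Chatterjee and H. Xu (2022). Localising change points in piecewise polynomials of general degrees. *Electronic Journal of Statistics* **16**. arXiv:2007.09910.
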